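# A SHORT PROOF OF GENERIC DIFFERENTIABLE SELECTION IN PARAMETRIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of a theorem of Luc and Dien on linear programs that depend on a parameter. If the data are continuous, the feasible set is continuous on an open dense set of parameters. If the data are differentiable and optimal solutions exist for every parameter, the solution map has differentiable local selections on an open dense set, and the marginal function is differentiable there. The proof uses only ranks of matrices and the formula for an orthogonal projection. It needs no compactness, vertices or duality.

2020 *Mathematics Subject Classification*. Primary 90C31; Secondary 90C05, 49K40.

## 1. INTRODUCTION

A convenient way to differentiate the marginal function of an optimization problem is to follow an optimal solution that moves differentiably with the parameter. Such a solution need not exist near every parameter, even for a linear program. Luc and Dien [7] showed that the exceptions are nowhere dense. Their theorem has two parts: a linear system with continuous data has a continuous feasible set on an open dense set of parameters [7, Proposition 2.1], and a linear program with differentiable data and nonempty compact feasible sets has differentiable local selections of optimal solutions on an open dense set [7, Proposition 3.2]. The proof passes through nine lemmas, which treat equations and inequalities separately and then track the vertices. Luc [6] and Fang, Huang and Yang [3] obtain more general results from structure theorems that represent the whole polyhedron locally by smooth generators.

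Our purpose is to derive both parts from a single observation. Where the ranks of all groups of rows of the *augmented* constraint matrix are locally constant, every feasible point can be moved with the parameter without changing its active set. This gives the continuity of the feasible set (Section 2). The moving point is optimal exactly when a second linear system, describing its descent directions, has no solution. The result of Section 2 applies to that system too, and the selection theorem follows (Section 3). The argument allows unbounded feasible sets, and at each parameter of the open dense set it gives a selection through every optimal solution.

The contribution is the proof, and its ingredients are familiar. Rank conditions for the stability of polyhedra go back to Dantzig, Folkman and Shapiro [2], and constant rank of the active gradients is Janin's constraint qualification [4] (see also [8]). For moving polyhedra, Bednarczuk and Rutkowski [1] combine constant rank of the normals with an assumption of lower continuity; here lower continuity is a conclusion. Maximizing a rank and discarding dependent equations is the method of [7, Lemmas 2.2 and 2.3] for the equality constraints. We apply it to all augmented rows at once, which makes the remaining machinery of [7] unnecessary. The test by descent directions is classical.

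Two other standard devices lead to selections. One is to keep an optimal basis fixed. This presupposes the theory of basic solutions and leaves the continuity of the feasible set to a separate argument. The other is Fourier–Motzkin elimination with coefficients of constant sign, an induction on the number of variables, used for feasible selections with one parameter by Jiang and Luli [5]. We need neither device, and no result from the cited papers is used below.

## 2. GENERIC STABILITY OF THE FEASIBLE SET

For $\omega\in\mathbb R^r$, let $A(\omega)$ be an $n\times s$ matrix, and let $\alpha(\omega)\in\mathbb R^n$ and $c(\omega)\in\mathbb R^s$. The feasible set, the marginal function and the solution map are

$$
\begin{aligned}
M(\omega)&:=\{x\in\mathbb R^s \mid A(\omega)x+\alpha(\omega)\le 0\},\\
m(\omega)&:=\inf\{\langle c(\omega),x\rangle \mid x\in M(\omega)\},\\
S(\omega)&:=\{x\in M(\omega)\mid \langle c(\omega),x\rangle=m(\omega)\}.
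\end{aligned}
$$

Equality constraints are included by writing each as two inequalities.

We assume throughout that $A,\alpha,c$ are of class $\mathcal C$, where $\mathcal C$ is any one of the following: continuous, Fréchet differentiable, $C^k$ with $1\le k\le\infty$, or real analytic. Functions of class $\mathcal C$ are continuous, and a rational expression in them is again of class $\mathcal C$ where its denominator does not vanish.

A *local selection through* $(\omega_0,x_0)$ of a set-valued map $F$ is a function $g$ on an open neighborhood of $\omega_0$ with $g(\omega_0)=x_0$ and $g(\omega)\in F(\omega)$. As in [7], $F$ is *continuous* at $\omega_0$ if three conditions hold:

- *Closedness:* $\omega_k\to\omega_0$, $x_k\to x_0$ and $x_k\in F(\omega_k)$ imply $x_0\in F(\omega_0)$.
- *Lower continuity:* an open set that meets $F(\omega_0)$ meets $F(\omega)$ for all $\omega$ near $\omega_0$.
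- If $F(\omega_0)$ is empty, then so is $F(\omega)$ for all $\omega$ near $\omega_0$.

The *active set* of $x\in M(\omega)$ consists of the indices of the constraints that hold with equality at $x$. For $I\subseteq\{1,\dots,n\}$, let $A_I$ and $\alpha_I$ be formed by the rows with indices in $I$, and put

$$
\rho_I(\omega):=\operatorname{rank}\,\bigl(A_I(\omega)\mid\alpha_I(\omega)\bigr),\qquad \rho_\emptyset:=0 .
$$

**Proposition 2.1.** *There is an open dense set $\Omega\subseteq\mathbb R^r$ such that, for every $\omega_0\in\Omega$:*

(a) *for each $x_0\in M(\omega_0)$, the map $M$ has a local selection of class $\mathcal C$ through $(\omega_0,x_0)$ whose active set is constant;*

(b) *if $M(\omega_0)$ is empty, then $M(\omega)$ is empty for all $\omega$ near $\omega_0$.*

*In particular, $M$ is continuous on $\Omega$.*

We prepare the proof with two lemmas. Let $\Omega_0$ be the set of points that have a neighborhood on which every $\rho_I$ is constant.

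**Lemma 2.1.** *The set $\Omega_0$ is open and dense.*

*Proof.* It is open by definition. Given a nonempty open set $W$, choose $\omega_0\in W$ at which the bounded integer-valued function $\sum_I\rho_I$ is largest on $W$. A nonzero minor stays nonzero nearby, so $\rho_I(\omega)\ge\rho_I(\omega_0)$ for all $I$ and all $\omega\in W$ near $\omega_0$. By maximality these inequalities are equalities. Hence $\omega_0\in\Omega_0$. $\square$

**Lemma 2.2.** *Assertion* (a) *holds at every $\omega_0\in\Omega_0$.*

*Proof.* Let $I$ be the active set of $x_0$, and choose $J\subseteq I$ so that the rows of $A_J(\omega_0)$ form a basis of the row space of $A_I(\omega_0)$. The column $\alpha_I(\omega_0)=-A_I(\omega_0)x_0$ does not raise the rank, so $\rho_I(\omega_0)=|J|$. For $\omega$ near $\omega_0$, the rows of $A_J$ remain independent and $\rho_I$ remains equal to $|J|$. Therefore

$$
\text{the rows of }(A_J\mid\alpha_J)\text{ span the row space of }(A_I\mid\alpha_I). \tag{1}
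$$

For these $\omega$, project $x_0$ onto the solution set of the equations indexed by $J$:

$$
g:=x_0-A_J^{T}\bigl(A_JA_J^{T}\bigr)^{-1}\bigl(A_Jx_0+\alpha_J\bigr),
$$

with $g:=x_0$ if $J$ is empty. Then $g$ is of class $\mathcal C$, $g(\omega_0)=x_0$, and $A_Jg+\alpha_J=0$. By (1), $A_Ig+\alpha_I=0$. The constraints outside $I$ are strict at $(\omega_0,x_0)$, so they remain strict at $(\omega,g(\omega))$ for $\omega$ near $\omega_0$. Thus $g(\omega)$ is feasible with active set $I$. $\square$

*Proof of Proposition 2.1.* By Lemma 2.2, the set $G:=\{\omega\in\Omega_0\mid M(\omega)\ne\emptyset\}$ is open. Hence

$$
\Omega:=G\cup(\Omega_0\setminus\overline G)
$$

is open and dense in $\Omega_0$, and so in $\mathbb R^r$ by Lemma 2.1. Lemma 2.2 gives (a), and (b) holds because $M$ is empty on the open set $\Omega_0\setminus\overline G$. Finally, (a) implies lower continuity, and closedness follows by passing to the limit in the constraints. $\square$

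The column $\alpha_I$ cannot be left out of $\rho_I$. For the system $0\le x\le\omega$ the matrix $A$ is constant, yet $M$ is not lower continuous at $\omega=0$.

## 3. DIFFERENTIABILITY OF SOLUTIONS AND OF THE MARGINAL FUNCTION

We now show that, on an open dense set, the selection of Proposition 2.1 stays optimal if it starts at an optimal point. For $I\subseteq\{1,\dots,n\}$ put

$$
D_I(\omega):=\{d\in\mathbb R^s\mid A_I(\omega)d\le0,\ \ \langle c(\omega),d\rangle+1\le0\}.
$$

**Lemma 3.1.** *A point $x\in M(\omega)$ with active set $I$ belongs to $S(\omega)$ if and only if $D_I(\omega)$ is empty.*

*Proof.* If $d\in D_I(\omega)$, then for small $t>0$ the point $x+td$ is feasible and costs less than $x$. Conversely, suppose that $y\in M(\omega)$ and $\delta:=\langle c,x-y\rangle>0$. Then $A_I(y-x)=A_Iy+\alpha_I\le0$, so $(y-x)/\delta\in D_I(\omega)$. $\square$

**Proposition 3.1.** *There is an open dense set $\Omega^*\subseteq\mathbb R^r$, on which $M$ is continuous, with the following property. Whenever $\omega_0\in\Omega^*$ and $x_0\in S(\omega_0)$, the map $S$ has a local selection of class $\mathcal C$ through $(\omega_0,x_0)$, and $m$ is of class $\mathcal C$ near $\omega_0$.*

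*In particular, suppose that the data are differentiable and that $S(\omega)\neq\emptyset$ for all $\omega$, as happens when every $M(\omega)$ is nonempty and compact. Then every nonempty open set of parameters contains a nonempty open set on which $S$ has a differentiable selection, and the points where $m$ is not differentiable form a nowhere dense set.*

*Proof.* Each $D_I$ is itself the feasible set of a linear system with data of class $\mathcal C$. Let $\Omega^*$ be the intersection of the finitely many open dense sets that Proposition 2.1 provides for $M$ and for the maps $D_I$. It is open and dense, and $M$ is continuous on it.

Take $\omega_0\in\Omega^*$ and $x_0\in S(\omega_0)$, with active set $I$. By (a), $M$ has a local selection $g$ of class $\mathcal C$ through $(\omega_0,x_0)$ whose active set is always $I$. By Lemma 3.1, $D_I(\omega_0)$ is empty, so by (b), $D_I(\omega)$ is empty for all $\omega$ near $\omega_0$. For these $\omega$, Lemma 3.1 gives $g(\omega)\in S(\omega)$. Hence $m(\omega)=\langle c(\omega),g(\omega)\rangle$ is of class $\mathcal C$ near $\omega_0$.

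The last assertions follow because $\Omega^*$ meets every nonempty open set and its complement is nowhere dense. $\square$
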